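# The Embedding Complexity of the Steiner Problem

Claude

*Autonomous unpublished manuscript*

## Dynamic-Programming Schemes with Optimal Exponent

**Abstract**

Cieslik, Dress, Huber and Moulton gave a dynamic-programming scheme for the Steiner problem and bounded the size of its relations, on graphs of star-treewidth (branchwidth) $k$, by $k^{(3+o(1))k}$. We show that the worst-case embedding complexity of the problem on such graphs is $k^{(3/2+o(1))k}$. The upper bound comes from a new scheme, whose exponent drops further to $(1+o(1))k$ on graphs with $2^{k^{o(1)}}$ vertices. The lower bound is attained by graphs with $2^{O(k)}$ edges. It holds for every scheme on every hierarchy, and even for every $(\min,+)$-circuit that computes the weight of a Steiner minimal tree. In the same model, $k^{(1-o(1))k}$ table entries can be necessary on graphs of pathwidth $k$. The lower bounds are unconditional, but they do not apply to algorithms that use linear algebra.

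**Keywords:** Dynamic-programming schemes, embedding complexity, Steiner's problem, branchwidth, treewidth, tropical circuits, permutation groups.

## 1 Introduction

Dynamic programming solves a problem by combining tables that belong to parts of the input. How small can these tables, and the rules that combine them, be made? Cieslik, Dress, Huber and Moulton [4] made this question precise with their notions of a *dynamic-programming scheme* and of *embedding complexity*. Their main result (Theorem 6.1 and Remark 6.3 of [4]) is a scheme for a general Steiner problem whose states are partial partitions of separators. If separators have at most $k$ vertices, they bound each relation by the cube of the number of partial partitions of a $k$-set, which is $k^{(3+o(1))k}$. Since two states determine the third, the cube can be replaced by a square. For treewidth, a bound of this quadratic kind is due to Chimani, Mutzel and Zey [3].

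Later work has gone in two directions. Cut & Count [5] and the rank-based approach [2, 7, 11] solve Steiner's problem in time single-exponential in the width. They rely on algebraic cancellation and are not schemes in the sense of [4]. In the other direction, Kluk and Nederlof [10] proved that tropical circuits for the traveling salesman and directed spanning tree problems can need $2^{\Omega(k\log\log k)}$ gates at pathwidth $k$. They reduce to a two-party communication problem of Raz and Spieker [12], and Zhang's recent lower bound for that problem [14] raises their bound to $2^{\Omega(k\log k)}$. These results leave the constant in the exponent open.

We determine this constant for Steiner's problem. For graphs of star-treewidth at most $k$, we prove the following.

- There is always a scheme with state sets of size $k^k2^{O(k)}$ and relations of size $k^{3k/2}2^{O(k)}$. On graphs with $2^{k^{o(1)}}$ vertices, these sizes can be reduced to $k^{(1/2+o(1))k}$ and $k^{(1+o(1))k}$.
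- In the worst case, both general bounds are optimal up to a factor $(\log k)^{O(k)}$. This holds whichever hierarchy is used, and it remains true for arbitrary $(\min,+)$-circuits.

The lower bound is the main contribution. It cannot come from the communication needed across a single separator of size $k$, because $k^{k/2}2^{O(k)}$ certificates always suffice there (Remark 6.4). Instead, we show that a small circuit must tolerate a large group of permutations of the separator at many different moments. We then combine permutations from several moments to close a cycle. We do not claim an algorithm faster than the algebraic ones.

Section 2 fixes the terminology and Section 3 presents the new scheme. Section 4 proves the combinatorial statement about permutation groups, and Section 5 turns it into Steiner instances. The main result is stated and proved in Section 6.

## 2 Schemes and Circuits

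We write $\#X$ for the cardinality of $X$. Logarithms are to base 2.

### 2.1 Dynamic-Programming Schemes

The definitions here are those of [4]. Let $H=(V,E)$ be a finite hypergraph with non-empty edges and $\#E\ge2$. A *binary hierarchy* $\mathcal F$ is the family of leaf sets of the nodes of a rooted binary tree with leaf set $E$. Each non-singleton $F\in\mathcal F$ is thus the disjoint union of two *children* $F_1,F_2$. The hierarchy is *linear* if one child is always a singleton. Put
$$\partial F:=\bigcup F\cap\bigcup(E-F).$$
The *width* of $\mathcal F$ is $\max_F\#\partial F$. The least possible width is the *star-treewidth* $tw^*(H)$, better known as branchwidth.

For $e\in E$, let $P_e$ be the set of all collections of non-empty subsets of $e$. For a graph, $\#P_e=8$. Given $\pi=(\pi_e)\in\prod_eP_e$, form the graph on $\bigcup_e\bigcup\pi_e$ in which two vertices are adjacent if they lie in a common member of some $\pi_e$. Let $R(H)$ consist of all $\pi$ for which this graph is connected or empty. The *general Steiner problem* is to minimize $\sum_es_e(\pi_e)$ over $R(H)$, for given scores $s_e:P_e\to\mathbb R\cup\{\infty\}$.

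A *scheme* for $R(H)$ consists of

- a binary hierarchy $\mathcal F$,
- state sets $P_F$ $(F\in\mathcal F)$ with $P_{\{e\}}=P_e$, and
- relations $R_F\subseteq P_F\times P_{F_1}\times P_{F_2}$ for all non-singletons $F$,

such that $\pi\in R(H)$ if and only if $\pi$ extends to a family $(\pi_F)_{F\in\mathcal F}$ satisfying all the relations. The optimum is then the least value of $s_E$, where
$$s_F(\pi_F):=\min\{s_{F_1}(\pi_1)+s_{F_2}(\pi_2)\mid(\pi_F,\pi_1,\pi_2)\in R_F\}.\tag{1}$$
The *embedding complexity* $\operatorname{embc}(R(H))$ is the minimum of $\max_F\#R_F$ over all schemes.

### 2.2 Circuits

Let $G$ be a connected graph with a set $A$ of at least two *terminals*. A *$(\min,+)$-circuit for $(G,A)$* has as inputs real constants and variables $s(e)$, one for each edge. Its gates form the minimum or the sum of two earlier values. For all positive weights $s$, it must output the least weight of a connected edge set covering $A$. We regard inputs as gates too, and call a gate an *operand* if it feeds an addition.

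A scheme for $R(G)$ yields such a circuit. As in [4], give the state $\{e\}$ the score $s(e)$, the state $\{\{v\}\mid v\in A\cap e\}$ the score $0$, and all other states the score $\infty$. Evaluate (1), omitting the entries that are identically $\infty$. The resulting circuit has
$$\text{at most }\sum_F\#R_F\text{ additions and at most }\sum_F\#P_F\text{ operands.}\tag{2}$$

## 3 A Smaller Scheme

We certify connectivity by a rooted spanning tree. Following parent pointers across separators is a standard device. To store fewer pointers, we cut the tree into paths in the manner of Sleator and Tarjan [13].

**Theorem 3.1** *Let $\mathcal F$ be a binary hierarchy of width at most $k\ge1$ for a hypergraph $H=(V,E)$, and put $\mu:=\min\{k,\,1+\log\#V\}$. There is a scheme for $R(H)$ on $\mathcal F$ such that, for all non-singletons $F$,*
$$\#P_F\le2^{O(k)}(k\mu)^{k/2}\quad\text{and}\quad\#R_F\le2^{O(k)}k^k\mu^{k/2}\prod_{\{e\}\text{ child of }F}\#P_e .$$
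*For graphs, the last product is at most $64$.*

**Proof:** We describe two versions. Version I is used if $\lfloor\log\#V\rfloor+1>k$, and has $\Lambda:=1$. Otherwise we use version II, with $\Lambda:=\lfloor\log\#V\rfloor+1\le\mu$.

A *certificate on $F$* consists of

- local states $\pi_e$ $(e\in F)$,
- a set of arcs $v\to v'$, each assigned to an edge $e\in F$ such that $v\ne v'$ lie in a common member of $\pi_e$, and
- a rank $\lambda(v)\in\{0,\dots,\Lambda-1\}$ for every $v\in\bigcup F$.

Put $U(F):=\bigcup_{e\in F}\bigcup\pi_e$, and call an arc *flat* if its ends have equal rank. We impose the following conditions.

- **(C1)** Every vertex has at most one outgoing arc, and at most one vertex of $U(F)-\partial F$ has none.
- **(C2)** $\lambda(v)\le\lambda(v')$ for every arc $v\to v'$.
- **(C3)** There is no directed cycle of flat arcs.
- **(C4)** In version II, every vertex has at most one incoming flat arc.

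A family $\pi$ lies in $R(H)$ if and only if it extends to a certificate on $E$. Indeed, (C2) and (C3) exclude all directed cycles, so by (C1) all vertices of $U(E)$ lead to one sink. Conversely, orient a spanning tree towards a root. In version II, let $\lambda(v)$ be the integer part of the logarithm of the number of vertices in the subtree at $v$. Two children cannot then both have the rank of their parent.

The *state* of a certificate on $F$ records:

- for each $v\in\partial F$, its rank, and whether it lies in $U(F)$, has an outgoing arc, and has an incoming flat arc;
- the number of vertices of $U(F)-\partial F$ without an outgoing arc;
- a *pointer* $v\Rightarrow v'$ whenever the maximal flat path starting at $v\in\partial F$ has positive length and ends in a vertex $v'\in\partial F$ without an outgoing arc. In version II, the pointer is recorded only if $v$ has no incoming flat arc.

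Consider certificates on the children $F_1,F_2$ of $F$. We claim that their states determine whether their union is a certificate, and if so, its state. They overlap only in $\partial F_1\cap\partial F_2$, and $\partial F\subseteq\partial F_1\cup\partial F_2$. Hence the recorded data decide agreement of ranks, (C1) and (C4), and they determine everything in the new state except the pointers. Condition (C2) is inherited.

Suppose these checks succeed. A new flat cycle splits into maximal segments lying in $F_1$ or in $F_2$. The last vertex of a segment has its outgoing arc on the other side, so it has none on its own side. In version II, the first vertex likewise has no incoming flat arc on its own side. Every segment is therefore recorded as a pointer, and (C3) holds exactly if the pointers of the two states form no cycle. For the same reason, the new pointers are obtained by following the old ones. This proves the claim.

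For non-singletons $F$, let $P_F$ be the set of states and $R_F$ the set of triples arising in this way. For a child $\{e\}$, replace its state by each $\pi_e$ that belongs to some certificate with this state. Certificates on $E$ restrict to certificates on all $F$. Conversely, by the claim, a family satisfying the relations can be assembled into a certificate on $E$. So this is a scheme.

It remains to count pairs of states that can be combined. Each vertex of $\partial F_1\cup\partial F_2$ lies in at least two of the sets $\partial F_1,\partial F_2,\partial F$, so there are $m\le3k/2$ such vertices. Each is the source of at most one pointer. The pointers form no cycle, and ranks are constant along them. With $q$ pointers in total, there are thus at most $2^{O(k)}k^q\Lambda^{m-q}$ pairs.

In version I this is at most $2^{O(k)}k^{3k/2}$, and $\mu=k$. In version II the pointers of each state form a matching by (C4). So $q\le k$, and the bound is $2^{O(k)}k^k\Lambda^{k/2}$. The same count for a single state, with $m\le k$ and with $q\le k/2$ in version II, bounds $\#P_F$. ∎

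## 4 A Program with Few Symmetries

From now on, $w$ is a sufficiently large even integer, and
$$D:=\lceil\log w\rceil,\qquad n:=\lfloor w/(D+1)\rfloor,\qquad\ell:=2n+2,\qquad K:=(16D)^{4w}.$$
Note that $w^n\le2^w$.

### 4.1 The Program

We build a graph using a set $\Omega$ of $w$ *registers*, each holding one vertex. For $1\le a\le n$, *level* $a$ consists of a register $c_a$ and $D$ *slots* $(a,1),\dots,(a,D)$. The at most $D$ remaining registers are spare. We write $\Omega_{<a}$ for the set of registers of levels less than $a$.

There are three instructions:

- `new p` creates a vertex and stores it in $p$. The previous content remains a vertex of the graph.
- `link p,q` adds an edge between the contents of $p$ and $q$.
- `pause` lets a permutation $g$ of $\Omega$ be applied, moving the content of each $p$ to $g(p)$.

The program starts with $w$ distinct vertices in the registers, links them into a path, and executes `Call(1,(1,1))`.

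```
Call(a,p):
  if a = n+1: pause and return
  new c_a;  link c_a,p
  repeat w^2 times:                           (a round)
    for j = 1..D:                             (step j)
      new (a,j)
      for i = j+1..D:  new (a,i);  link (a,i),(a,j)
      for i = j..D:    Call(a+1,(a,i))
    for j = 1..D:  link (a,j),c_a             (the round closes)
```

The number $N$ of pauses is at most $(w^2D^2)^n=2^{O(w)}$. A *run* is a choice of a permutation for every pause. If all of them are the identity, each vertex created by `new` receives exactly one edge to an older vertex, so the run builds a tree. Consequently every run has one edge fewer than it has vertices. It builds a tree if and only if its graph is connected, and also if and only if it has no cycle. Parallel edges count as a cycle.

A pause $x$ lies in some step $j_a(x)$ at each level $a$. The *skeleton* at $x$ consists of the $2n$ registers $c_a$ and $(a,j_a(x))$. A slot $(a,i)$ with $i<j_a(x)$ is *waiting* at $x$. Neither a skeleton register nor a waiting slot is overwritten by `new` before the current round at its level closes.

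Say that $B\subseteq\operatorname{Sym}(\Omega)$ *simulates* a group $\Gamma\le\operatorname{Sym}(\Omega)$ if, for each $g\in\Gamma$ and each set of at most $\ell$ registers, some member of $B$ agrees with $g$ on that set.

**Theorem 4.1** *For every pause $x$, let $B_x$ be a set of permutations that contains the identity and simulates a group $\Gamma_x$. Suppose that every run in $\prod_xB_x$ builds a tree. Then $\#\Gamma_x\le K$ for at least one $x$.*

### 4.2 Moving Two Registers Independently

Write $\Gamma_{(Z)}$ for the pointwise stabilizer of $Z\subseteq\Omega$ in $\Gamma$. Let $Z$ be random, containing each register independently with probability $D^{-2}$. For $p\in\Omega$ and $U\subseteq\Omega$, call $(\Gamma,p,U)$ *loose* if
$$\Pr\big[\#(\Gamma_{(Z)}p\cap U)\ge2D^2\big]>2/3 .$$

**Lemma 4.2**

(i) *If $(\Gamma,p,U)$ and $(\Gamma',p',U')$ are loose, there are $g\in\Gamma$ and $h\in\Gamma'$ such that $g(p)\in U$, $h(p')\in U'$, $g$ fixes $h(p')$, and $h$ fixes $g(p)$.*

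(ii) *Given at most $w$ triples $(\Gamma,p,U)$ that are not loose, there is a set $Z^*$ with $\#Z^*\le8w/D$ such that $\#(\Gamma_{(Z^*)}p\cap U)<2D^2$ for all of them.*

**Proof:** (i) Let $Y$ be an independent copy of $Z$. It meets a given set of $2D^2$ registers with probability at least $1-e^{-2}>3/4$. Hence each of the events
$$\Gamma_{(Z)}p\cap U\cap Y\neq\emptyset,\qquad\Gamma'_{(Y)}p'\cap U'\cap Z\ne\emptyset$$
has probability greater than $1/2$. An outcome in which both occur provides $g$ and $h$.

(ii) Let $Z^*$ be the union of $4D$ independent copies of $Z$. A given triple fails with probability at most $(2/3)^{4D}\le w^{-2}$. By Markov's inequality, $\#Z^*\le8w/D$ with probability at least $1/2$. ∎

### 4.3 Proof of Theorem 4.1

Replace each $\Gamma_x$ by the pointwise stabilizer of the skeleton at $x$. This divides its order by at most $w^{2n}\le2^{2w}$. To *apply* $g\in\Gamma_x$ at $x$ will mean to use a member of $B_x$ that agrees with $g$ on the skeleton and on the at most two registers whose contents we are following. At pauses that are not mentioned, we use the identity.

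Let $C$ be a call of level $a\le n+1$. No `new` instruction in $C$ overwrites a register of $\Omega_{<a}$. Call $z\in\Omega_{<a}$ *live for $C$* if, for some pause $x$ in $C$, an element of $\Gamma_x$ maps $z$ to a slot of level at least $a$ that is waiting at $x$. If such a $z$ is live for a subcall of $C$, it is live for $C$. A direct subcall *kills* $z$ if $z$ is live for $C$ but not for that subcall.

We descend from the outermost call to a single pause, choosing a direct subcall at each level. Along the way, every register is killed at most once. Suppose we have reached a call $C$ of level $a\le n$. If some subcall kills more than $D^2$ registers, we choose it and call level $a$ *exceptional*. There are at most $w/D^2$ exceptional levels.

Otherwise we choose as follows. At the beginning or end of a round of $C$, let $J$ be the set of pairs $(y,z)$ of distinct registers in $\Omega_{<a}$ whose contents are, in some run in $\prod B_x$, connected by the edges built so far. The set $J$ can only grow from round to round, since the identity is always available. There are $w^2$ rounds, so we can fix a round during which $J$ does not change.

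Let $C^{j,i}$ be the subcall `Call(a+1,(a,i))` in step $j$ of this round. Let $Q$ be the set of registers killed by at least one $C^{j,i}$, so that $\#Q\le D^4$. Let $U$ be the set of registers that are live for $C$ and not in $Q$. These are live for every $C^{j,i}$.

Call step $j$ *leaky* if $(\Gamma_{x'},(a,i),\Omega_{<a})$ is loose for some pause $x'$ in $C^{j,j}$ and some $i>j$. Step $D$ is not leaky. Let $j^*$ be the first step that is not leaky, and descend into $C^{j^*,j^*}$.

**Claim.** *If $x$ is a pause in $C^{j^*,j^*}$ and $j<j^*$, then $(\Gamma_x,(a,j),U)$ is not loose.*

Suppose it is loose. Step $j$ is leaky, witnessed by some $x'$ and $i$. Lemma 4.2(i) gives $g\in\Gamma_{x'}$ and $h\in\Gamma_x$ with
$$y:=g(a,i)\in\Omega_{<a},\qquad z:=h(a,j)\in U,\qquad g(z)=z,\qquad h(y)=y.$$

First consider the run that applies $g$ at $x'$ and $h$ at $x$. Just before $x'$, the vertex $v$ in $(a,i)$ is adjacent to the vertex $u$ in $(a,j)$. The permutation $g$ moves $v$ to $y$ and leaves $u$ in place, since $(a,j)$ is in the skeleton at $x'$. Both vertices stay where they are until $x$. There $h$ moves $u$ to $z$ and leaves $v$ in $y$. So $(y,z)\in J$ at the end of the round, and therefore also at its beginning.

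Now take a run in which, at the beginning of the round, $y$ and $z$ hold connected vertices $v'$ and $u'$. We continue it as follows. Apply $g^{-1}$ at $x'$. This moves $v'$ to $(a,i)$ and leaves $u'$ in $z$. Later in the same step, $C^{j,i}$ begins. Since $z$ is live for $C^{j,i}$, we have $a<n$, and this call links a new vertex in $c_{a+1}$ to $v'$. Moreover, there are a pause $x''$ in $C^{j,i}$ and an $f\in\Gamma_{x''}$ that maps $z$ to a waiting slot of some level $b>a$. Apply $f$ at $x''$.

Let $\bar c_d$ and $\bar u_d$ be the contents of $c_d$ and $(d,j_d(x''))$ at $x''$. These registers are fixed by $f$. For $a<d<b$, the vertex $\bar c_{d+1}$ is already joined to $\bar u_d$ by a path of length at most two. When the current round at level $d$ closes, $\bar u_d$ is linked to $\bar c_d$. When the current round at level $b$ closes, $u'$ is linked to $\bar c_b$. But the ends of this last edge are also joined, by other edges, along
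$$\bar c_b,\ \bar u_{b-1},\ \bar c_{b-1},\ \dots,\ \bar c_{a+1},\ v',\ u'.$$
The run therefore builds a cycle. This contradiction proves the Claim.

Let $x$ be the pause at which the descent ends. Consider a slot $p=(a,i)$ outside the skeleton, at a level that is not exceptional.

- If $i>j_a(x)$, then $(\Gamma_x,p,\Omega_{<a})$ is not loose, by the choice of $j^*$.
- If $i<j_a(x)$, then $p$ is waiting. All of $\Gamma_xp\cap\Omega_{<a}$ is then live for the call $C$ at that level, so it lies in $U\cup Q$. By the Claim, $(\Gamma_x,p,U)$ is not loose.

Apply Lemma 4.2(ii) to these triples. Add to $Z^*$ the spare registers and all registers of exceptional levels. Then $\#Z^*\le11w/D$, so $\Gamma':=(\Gamma_x)_{(Z^*)}$ has index at most $2^{11w}$ in $\Gamma_x$.

In a non-trivial orbit of $\Gamma'$, choose an element $p$ of largest level. It is one of the slots just considered, so the orbit has at most $2D^2+D^4+D\le4D^4$ elements. Thus $\#\Gamma'\le(4D^4)^w$. The original group $\Gamma_x$ has order at most $2^{13w}(4D^4)^w\le K$. ∎

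## 5 The Steiner Instances

Put
$$L:=w^{2\ell},\qquad W:=(4w+1)4^{4w+3},\qquad M:=24N^2LW .$$
All three numbers are $2^{O(w)}$.

### 5.1 Switches and Words

A *switch* on two registers either exchanges their contents or leaves them alone. A *sorter* on $X\subseteq\Omega$ is a fixed sequence of at most $w^2$ switches within $X$ that can realize every permutation of $X$, for instance those of bubble sort. We fix one setting of the switches for each permutation. A *full sorter* is a sorter on $\Omega$. A *half sorter* is a sorter on a fixed set $\Omega'$ of $w/2$ registers.

- A *bush* of height $0$ is a half sorter. A bush of height $h+1$ consists of two bushes of height $h$, followed by a half sorter.
- A *station* is a bush of height $4w$ followed by a full sorter.
- A *block* is a sequence of $M$ stations.

Replace every pause $x$ of the program by a block, called block $x$. We also consider the *plain variant*, in which a station is just a full sorter. In either case the total number $S$ of sorters is $2^{O(w)}$.

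We arrange the switches in a rooted *host tree* of maximum degree three. Within a sorter, the parent of a switch is the next switch. The parent of the last switch of a bush is the first switch of the sorter that follows it in the enclosing bush or station. (For two sibling bushes, this is the half sorter that follows both.) The parent of the last switch of a full sorter is the first switch of the next full sorter in the program. Sorters, bushes and stations are all connected in the host tree.

A *letter* for a switch $t$ consists of an exchange bit and a $D$-bit *label* for every host edge at $t$. A *word* assigns a letter to every switch. It is *good* if the two labels on each host edge agree and the resulting run builds a tree. The labels will force a circuit to follow the host tree closely.

### 5.2 The Graph

We construct a graph $G$ by going through the program. The initial vertices and those created by `new` are *ports*. Each `link` gives an edge between the ports currently in its registers.

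A switch $t$ replaces the ports $p,q$ in its two registers by new ports $p',q'$. It also has two *classes* of Steiner vertices:

- $X_t$ has a vertex $x_{t,\alpha}$ for each letter $\alpha$. It is adjacent to $p$, and to $p'$ or $q'$ according as the exchange bit is $0$ or $1$.
- $X'_t$ has a vertex for each value of the exchange bit. It is adjacent to $q$, and to $q'$ or $p'$ respectively.

Next we add *clause* vertices. For each class, there is one adjacent to all its members. We also require certain bits to agree: the exchange bits in $X_t$ and $X'_t$, and corresponding label bits in $X_t$ and $X_{t'}$ for each host edge $tt'$. For each such requirement between classes $X$ and $X'$, and each $\beta\in\{0,1\}$, add a clause adjacent to the members of $X$ with bit $\beta$ and the members of $X'$ with bit $1-\beta$. If one vertex is chosen from each class, both clauses have a chosen neighbor exactly when the two bits agree.

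The terminal set $A$ consists of all ports and clauses. Let $s_0$ give weight $2$ to the edges at clauses and weight $1$ to all other edges.

**Lemma 5.1** *The graph $G$ is connected, has $2^{O(w)}$ edges, and has a hierarchy of width at most $w+6D+7$. In the plain variant, this hierarchy is linear. Every $s_0$-minimal Steiner tree contains exactly one vertex $x_{t,\alpha_t}$ of each $X_t$, together with both its edges to ports. The words $(\alpha_t)$ that arise in this way are exactly the good words.*

**Proof:** A connected edge set covering $A$ contains a vertex of every class and an edge at every clause. Its weight is therefore at least
$$\#A+\#\text{classes}-1+\#\text{clauses}.$$
Equality holds precisely for trees that contain one vertex of each class and have all clauses as leaves. In such a tree, the chosen vertices satisfy all the bit requirements, and the subgraph induced by them and the ports is connected. This subgraph arises from the graph of the corresponding run by expanding vertices into paths. So the word is good, the subgraph is a tree, and all its edges are used. Conversely, every good word gives a tree attaining equality. Good words exist, so the bound is the optimum and $G$ is connected. The number of edges is $Sw^{O(1)}+2^{O(w)}$.

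Assign to each switch $t$ the edges at $X_t\cup X'_t$, and build the hierarchy upwards along the host tree. At $t$, unite the sets of its children and then add the edges of $t$ one at a time, finishing one Steiner vertex before starting the next. The `link` edges are added one at a time, in program order, along the path of full sorters.

Apart from single edges and a partly processed switch, every resulting set comes from an initial part of the program or from an interval of switches inside a bush. In the first case, its boundary ports are those currently in registers. In the second, they are in $\Omega'$ at the beginning or the end of the interval. Allowing for the partly processed switch, this gives at most $w+2$ ports. The boundary also contains at most one Steiner vertex, and only clauses adjacent to the classes of a single switch. There are at most $6D+4$ such clauses. ∎

## 6 The Embedding Complexity of the Steiner Problem

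We can now state the main result.

**Theorem 6.1** *For all sufficiently large $k$, the maximum taken over all graphs $G$ with $tw^*(G)\le k$ satisfies*
$$\frac{k^{3k/2}}{(\log k)^{8k}\,2^{O(k)}}\ \le\ \max_G\ \operatorname{embc}(R(G))\ \le\ k^{3k/2}\,2^{O(k)}.$$
*The upper bound is achieved with state sets of size at most $k^k2^{O(k)}$. For some such graph, every scheme has a state set of size at least $k^k(\log k)^{-4k}2^{-O(k)}$.*

The upper bounds follow from Theorem 3.1. By (2), the lower bounds follow from the next theorem. Since its graphs have only $2^{O(k)}$ edges, it makes no difference whether one measures the largest relation, the average, or the sum.

**Theorem 6.2** *For all sufficiently large $k$, there are connected graphs $G_k$ and $G'_k$ with $2^{O(k)}$ edges, and terminal sets in them, with the following properties.*

(a) *We have $tw^*(G_k)\le k$, and every $(\min,+)$-circuit for $G_k$ has at least $k^{3k/2}(\log k)^{-8k}2^{-O(k)}$ additions.*

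(b) *The graph $G'_k$ has a linear hierarchy of width at most $k$, and every $(\min,+)$-circuit for it has at least $k^k(\log k)^{-4k}2^{-O(k)}$ operands.*

**Proof:** Choose the largest even $w$ with $w+6D+7\le k$, so that $k-w=O(\log k)$. Let $G_k$ be the graph of Section 5 and $G'_k$ its plain variant. Consider a circuit with $\tau$ additions in case (a), or $\tau$ operands in case (b). By Stirling's formula, it suffices to refute
$$\text{(a)}\quad\tau\le\frac{w!\,(w/2)!}{2w^3S^2K^2},\qquad\qquad\text{(b)}\quad\tau\le\frac{w!}{w^3SK}.\tag{3}$$
Assume (3). In both cases $\tau\le w^{3w/2}$, and there are at most $2\tau$ operands.

**Step 1: Parse trees.** This step uses standard ideas of Jerrum and Snir [8]; see also [9]. Start from the weights $s_0$, and add a variable $y_{t,\alpha}$ to the weight of the edge from $x_{t,\alpha}$ to the old port $p$. By Lemma 5.1, for $y$ near $0$ the output is a constant plus the minimum of $\sum_ty_{t,\alpha_t}$ over all good words.

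Every gate computes a minimum of affine forms in $y$, whose linear parts have non-negative integer coefficients. At each minimum gate, delete an incoming wire if its value at $y=0$ is strictly larger than that of the other. This changes no value near $0$. Afterwards, all forms produced at any one gate have the same constant term. Drop these constants.

The coefficient vectors produced at the output now define the same minimum as the incidence vectors of the good words, near $0$ and hence everywhere. The two sets of vectors thus have the same convex hull. The only integer points of a $0/1$-polytope are its vertices. So the circuit produces exactly the good words.

Discard the gates from which the output cannot be reached. For each remaining gate $\gamma$, one fixed vector completes everything produced at $\gamma$ to a good word. Consequently:

- all vectors produced at $\gamma$ are partial words on one set $\operatorname{Sw}(\gamma)$ of switches;
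- on each host edge with exactly one end in $\operatorname{Sw}(\gamma)$, they all carry the same label.

We call the latter edges the *boundary edges* of $\gamma$.

A *parse tree* is obtained by unfolding the circuit from the output, following one wire at each minimum and both wires at each addition. We omit subtrees that contain no switches. Its leaves correspond to the switches, and it spells a good word. Each node $\nu$ is an occurrence of a gate, and we write $\operatorname{Sw}(\nu)$ accordingly. A node with two children is an addition, and its children are operands. Fix one parse tree for every good word.

A *piece* $(\nu,\nu')$ consists of the nodes of the subtree at $\nu$, with the subtree at a node $\nu'$ of that subtree removed. We call $\nu$ its *top* and $\nu'$ its *hole*. We also allow pieces without a hole. A piece *contains* the switches at its leaves.

Let $\mathcal D(\gamma,\gamma')$ be the set of partial words that occur on pieces, in arbitrary parse trees, with gate $\gamma$ at the top and gate $\gamma'$ at the hole. Pieces with the same two gates can be substituted for each other. Such substitutions can be made simultaneously in disjoint pieces, and they always produce good words.

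Suppose a piece with gates $\gamma,\gamma'$ contains a whole sorter. The *freedom* of that sorter in the piece is the number of permutations to which it can be set, with all labels and all other switches unchanged, so that the partial word stays in $\mathcal D(\gamma,\gamma')$.

**Step 2: Ladders.** In case (a), a *ladder for block $x$* is a sequence of nodes $\nu_0,\dots,\nu_w$ down a path, each with two children. For $i<w$, let $\nu_i^+$ be the child of $\nu_i$ on the path and $\nu_i^-$ the other child. The ladder also specifies

- a full sorter of block $x$ contained in the piece $(\nu_i^+,\nu_{i+1})$, and
- a half sorter of block $x$ contained in the subtree at $\nu_i^-$.

In case (b), a ladder is a sequence of occurrences $\nu_0,\dots,\nu_w$ of operands down a path, with a full sorter of block $x$ specified in each piece $(\nu_i,\nu_{i+1})$. A ladder is *stiff* if each specified sorter has freedom at most $K$ in its piece.

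Choose a random word as follows. Give every host edge a uniform label and every sorter a uniform permutation, all independently. Then condition on every block having the identity as its product. The word is good.

A gate with more than $2w$ boundary edges occurs in its parse tree with probability at most $2^{-2wD}\le w^{-2w}$. The switch set of any node is either the set of all switches or that of an operand. So the probability that some node has more than $2w$ boundary edges is at most $2w^{-w/2}$.

Next we bound the probability of a stiff ladder. In case (a), fix its $w+1$ addition gates, the $w$ choices of the wire on the path, and its $2w$ sorters. There are at most $\tau^{w+1}2^wS^{2w}$ possibilities. These data determine the gates of the $2w$ pieces and hence their switch sets, which must be pairwise disjoint. Stiffness implies, for each piece, that the restriction of the word lies in the relevant set $\mathcal D$ and that the freedom is at most $K$. This condition is meaningful for arbitrary words.

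Drop the conditioning on block $x$. Its product is uniform, so this costs a factor of at most $w!$. Now fix everything except the permutations of the $2w$ sorters. Each piece's condition depends only on its own sorter, and it holds for at most $K$ values of that permutation. By (3), a stiff ladder exists with probability at most
$$\tau\,w!\left(\frac{2\tau S^2K^2}{w!\,(w/2)!}\right)^w\le\tau\,w!\,w^{-3w}\le w^{-w/2}.$$
In case (b), the same argument gives the bound $\tau\,w!\,(\tau SK/w!)^w\le w^{-w/2}$.

We can therefore fix a good word, with all block products equal to the identity, whose parse tree has no stiff ladder and no node with more than $2w$ boundary edges.

Say that a set *splits* another if it contains some but not all of its elements. Stations are disjoint and connected in the host tree, so each set $\operatorname{Sw}(\nu)$ splits at most $2w$ stations. Choose one *representative* switch in every station.

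**Step 3: Large pieces contain ladders.** We first observe the following, by the classical argument for the pathwidth of trees (cf. [6]).

*Let $S_0\subseteq S_1\subseteq\cdots$ be sets of switches, and let $B$ be a bush of height $2h$ in which every half sorter is split by some $S_i$. Then, for some $i$, at least $h+1$ host edges within $B$ have exactly one end in $S_i$.*

For $h=0$ this is clear. Otherwise take three disjoint bushes $B_1,B_2,B_3$ of height $2h-2$ in $B$, with indices $i_1\le i_2\le i_3$ given by induction. The set $S_{i_2}$ meets $B_1$ and does not contain $B_3$. It thus splits the connected set $B-B_2$, which yields one more edge.

In case (a), suppose a piece with a hole contains a station. Apply the observation, with $h=2w$, to the switch sets along the path from the hole to the top. Some half sorter of the station is split by none of them. Hence:

$(*)$ *Some node of the piece on this path has two children, and its child off the path contains a half sorter of the station.*

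Now let $\Pi$ be a piece containing $W$ stations of block $x$, in either case. We show that $\Pi$ contains all the pieces of some ladder for block $x$.

Count only the representatives of these $W$ stations. Starting at the top of $\Pi$, always descend to a child with the most representatives below it. This path stays in $\Pi$. For $0\le i\le4w+3$, let $\kappa_i$ be its first node with at most $W/4^i$ representatives. Then $\kappa_i$ has more than $W/(2\cdot4^i)$ of them. So each piece $(\kappa_i,\kappa_{i+1})$ has more than $W/4^{i+1}>4w$ representatives. Its top and hole split at most $4w$ stations, so it contains a whole station of block $x$.

At most one of these $4w+3$ pieces includes the hole of $\Pi$. Hence some $2w+1$ consecutive ones lie inside $\Pi$. Number them $0,\dots,2w$. In case (a), choose $\nu_i$ in piece $2i$ by $(*)$, and take the full sorters from the odd-numbered pieces. In case (b), each $\kappa_i$ with $i\ge1$ has fewer representatives than its parent and is thus an operand. So pieces $1,\dots,w$ form a ladder.

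This ladder is not stiff. We conclude that $\Pi$ contains a piece in which some sorter of block $x$ has freedom greater than $K$.

**Step 4: Many disjoint pieces.** Order the leaves of the parse tree from left to right. Put $r:=6NW$, and mark every $r$-th of the $NM$ representatives. This marks $m:=4N^2L$ leaves. Mark their lowest common ancestors too.

The unmarked nodes are partitioned into at most $2m$ pieces. Each has a marked node as its hole, and as its top the root or a child of the nearest marked ancestor. The leaves of such a piece form at most two intervals without a marked leaf. So it has fewer than $2r$ representatives.

At most $m+8wm\le mW$ stations are not contained in a single piece. For a given block $x$, at most $2mW$ of its stations lie in pieces that contain fewer than $W$ of them. Since $3mW=M/2$, at least
$$\frac{M/2}{2r}=NL$$
pieces contain at least $W$ stations of block $x$. We can thus greedily assign $L$ such pieces to each of the $N$ blocks, using no piece twice.

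By Step 3, each block now has $L$ distinct sorters, each with a set of more than $K$ permitted permutations that includes its current one. The corresponding pieces are pairwise disjoint. So every simultaneous choice from these $NL$ sets gives a good word.

**Step 5: Groups.** Fix a block $x$ and number its $L$ sorters in program order. Let $\rho_i$ be the current permutation of the $i$-th one, and let $\theta_i$ be the current product of the part of the block that precedes it. Put
$$A_i:=\{\theta_i^{-1}\rho_i^{-1}\rho\,\theta_i\mid\rho\text{ is permitted for the }i\text{-th sorter}\}.$$
Each $A_i$ contains the identity and has more than $K$ elements. Since the current product of the block is the identity, the products obtainable from permitted choices form the set $B_x:=A_L\cdots A_1$. By Step 4, every run in $\prod_xB_x$ builds a tree.

For $0\le i\le L$, let
$$T_i:=\{(\mathbf p,b(\mathbf p))\mid\mathbf p\in\Omega^\ell,\ b\in A_i\cdots A_1\},$$
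where the empty product is the identity. These are non-empty, increasing subsets of a set of size $w^{2\ell}=L$. So $T_i=T_{i-1}$ for some $i$. This set is closed under applying $A_i$ to the second coordinate, and hence under the group $\Gamma_x$ generated by $A_i$. It contains all pairs $(\mathbf p,\mathbf p)$ and lies in $T_L$. Therefore $B_x$ simulates $\Gamma_x$.

But $\#\Gamma_x\ge\#A_i>K$ for every $x$, contradicting Theorem 4.1. ∎

**Remark 6.3** A linear hierarchy of width $k$ gives a path decomposition of width at most $k+1$. Conversely, a tree decomposition of width $t$ gives a hierarchy in which $\partial F_1\cup\partial F_2$ always lies in a bag. Version I of Section 3 then has relations of size $t^t2^{O(t)}$. Together with Theorem 6.2(b), this shows that the worst-case embedding complexity is $t^{(1+o(1))t}$ both for graphs of pathwidth $t$ and for graphs of treewidth $t$.

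**Remark 6.4** Suppose two graphs share $k$ vertices and their union is connected. Choose a tree on the shared vertices in which each edge stands for a path in one of the two graphs. One graph supplies at most $k/2$ of these edges, and there are only $k^{k/2}2^{O(k)}$ possibilities for that forest. Given the forest, one side can check that it supplies these connections, and the other that it completes them. Each side also checks that all its components meet the separator. The number of states required by Theorem 6.1 is thus essentially the square of what any single separator of size $k$ requires.

**Remark 6.5** Our hard graphs have exponential size, and this is nearly unavoidable. By Theorem 3.1, embedding complexity $k^{(3/2-o(1))k}$ at star-treewidth $k$ requires $2^{k^{1-o(1)}}$ vertices. We have not determined the optimal exponent for smaller graphs.

Using labels to make a circuit follow a tree is in the spirit of width-based lower bounds in knowledge compilation; see [1].

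## References

[1] A. Amarilli, F. Capelli, M. Monet and P. Senellart, Connecting knowledge compilation classes and width parameters, arXiv:1811.02944.

[2] H. L. Bodlaender, M. Cygan, S. Kratsch and J. Nederlof, Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth, *Inform. and Comput.* 243 (2015), 86–111.

[3] M. Chimani, P. Mutzel and B. Zey, Improved Steiner tree algorithms for bounded treewidth, *J. Discrete Algorithms* 16 (2012), 67–78.

[4] D. Cieslik, A. Dress, K. T. Huber and V. Moulton, Embedding complexity: A new Divide & Conquer approach to discrete optimization, exemplified by the Steiner tree problem, manuscript, 2001. See also Embedding complexity and discrete optimization I, II, *Ann. Comb.* 6 (2002), 257–273 and 275–283.

[5] M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. M. M. van Rooij and J. O. Wojtaszczyk, Solving connectivity problems parameterized by treewidth in single exponential time, *ACM Trans. Algorithms* 18 (2022).

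[6] J. A. Ellis, I. H. Sudborough and J. S. Turner, The vertex separation and search number of a graph, *Inform. and Comput.* 113 (1994), 50–79.

[7] F. V. Fomin, D. Lokshtanov, F. Panolan and S. Saurabh, Representative sets of product families, arXiv:1402.3909.

[8] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* 29 (1982), 874–897.

[9] S. Jukna, *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*, Springer, 2023.

[10] K. Kluk and J. Nederlof, Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width, arXiv:2512.23121.

[11] W. J. A. Pino, H. L. Bodlaender and J. M. M. van Rooij, Cut and Count and representative sets on branch decompositions, *Proc. IPEC 2016*, Article 27.

[12] R. Raz and B. Spieker, On the "log rank"-conjecture in communication complexity, *Combinatorica* 15 (1995), 567–588.

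[13] D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* 26 (1983), 362–391.

[14] Z. Zhang, Settling nondeterministic communication complexity of graph connectivity, arXiv:2610.32346.
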